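# On Multiarmed Bandit Problems with a Clock and Few Memory States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic $K$-armed bandit problem for policies that know the round number but carry only one of $m=K+j$ memory states between rounds. For $j\ge1$ and $\ln T\ge K^3j$, we show that the minimax regret over $T$ rounds is $\frac TK\left(\frac{j}{\ln T}\right)^j$ up to a factor $C^j$, where $C$ is an absolute constant. For fixed $m\ge K$ the minimax regret is therefore $\Theta(T/(\ln T)^{m-K})$, and for fixed $K$ a regret of $T^{1-\Omega(1)}$ is achievable exactly when $m=\Omega(\ln T)$. The upper bound is attained without knowledge of the horizon. The lower bound follows from a new inequality for testing $K$ hypotheses with a time-varying Markov chain. This inequality also removes a $\ln\ln n$ gap in the width needed to solve the coin problem.

## I. Introduction

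A learner acts on what it has retained from its observations, so its memory limits its performance. Robbins [1] raised this issue for the multiarmed bandit (MAB) problem in 1956, when he asked how well one can choose between two coins while remembering only a few tosses.

Without a memory constraint, the minimax regret for $K$ arms and $T$ rounds is of order $\sqrt{KT}$ [2]. Work on space-efficient bandit algorithms [3], [4] counts stored arms or machine words. A word that can hold a count of pulls already provides polynomially many memory states in $T$. Much less is known about smaller memories.

The classical results for small memories concern limiting averages. In [5], the authors show that a time-invariant finite-state policy pulls the worse of two nondegenerate coins a positive fraction of the time. In [6], Cover shows that a constant memory attains the optimal limiting reward if the policy may depend on the round number. For the related problem of identifying one of $K$ coins with a clock, $K+1$ states are in general necessary and sufficient for vanishing error [7], [8]. See [9] for a survey. These results leave open how fast the worst-case loss can vanish for a given number of states.

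The closest quantitative results concern the *coin problem*, in which a time-varying machine with $w$ states reads $n$ tosses and must distinguish the biases $\frac12\pm\beta$. Improving on Brody and Verbin [10], Steinberger [11] shows that for constant $w$ the smallest detectable $\beta$ is of order $(\ln n)^{-(w-2)}$. For $\beta=n^{-c}$, bounds of the form $O(\ln n)^{O(w)}$ [10], [12] imply that $w=\Omega(\ln n/\ln\ln n)$. In [13], the authors show that $w=O(\ln n)$ suffices when $c<1/3$.

These results essentially settle the bandit problem for two arms and constant memory. They are not tight when the memory grows. Nor do they settle the case $K\ge3$, because a reduction to two hypotheses lets the policy spend all its states on one comparison.

This paper resolves both cases and makes three contributions. First, we give a horizon-free policy with $K+j$ states and bound its regret. Second, we prove a lower bound for all randomized, horizon-dependent policies, which matches in $T$, $K$ and $j$ up to a factor $C^j$. Third, we deduce that $\Theta(\ln T)$ states are the threshold for a polynomial saving in regret, and that the coin problem with bias $n^{-c}$ requires $\Omega(\ln n)$ states.

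Section II defines the problem. Section III describes the policy, and Section IV analyzes it. Section V proves the lower bound. Section VI combines the two bounds, and Section VII lists the remaining questions.

## II. Background & Problem Description

### A. The stochastic MAB problem

There are $K\ge2$ arms, and $[K]=\{1,\dots,K\}$. Each pull of arm $a$ returns an independent reward from an unknown distribution on $[0,1]$ with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$. If the policy pulls arm $a_t$ in round $t$, its regret is
$$R(T)=\sum_{t=1}^T\mathbb E[\mu^*-\mu_{a_t}].$$

### B. Policies with a clock and $m$ states

An *$m$-state policy* starts in a fixed state $S_1\in[m]$. In round $t$ it draws an arm, receives a reward $y_t$, and updates its state:
$$a_t\sim\phi_t(\cdot\mid S_t),\qquad S_{t+1}\sim\psi_t(\cdot\mid S_t,a_t,y_t).$$
The kernels $\phi_t$ and $\psi_t$ are arbitrary and may depend on $t$ and $T$.

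Let $R^*(T,K,m)$ be the infimum, over $m$-state policies, of the supremum of $R(T)$ over reward distributions. It is nonincreasing in $m$. We write $m=K+j$ and call $j$ the number of *spare states*.

## III. The Nested-Duel Algorithm

The Nested-Duel algorithm uses $j\ge1$ spare states. It alternates exploration and exploitation on a schedule fixed by the clock, as in [6], [14]. As in [15], each exploitation phase uses only the exploration phase just before it. Arms are compared by an AND–OR amplifier [16], [17], evaluated with one state per level as in [10].

### A. Duels

Fix an integer $k\ge2$ and put $b=k2^k$. Let $u^*\in(0,1)$ be the root of $u=(1-u)^b$, and set $g=bu^*$ and $v=(u^*)^{1/k}$. Then
$$u^*\le2^{-k},\qquad v\le\tfrac12,\qquad g\ge k/2.\tag{1}$$
The first two bounds hold because $(1-2^{-k})^b\le e^{-k}<2^{-k}$. The third follows from $k\ln2\le\ln(1/u^*)=-b\ln(1-u^*)\le(2\ln2)g$.

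A *duel* has a champion arm $c$, a challenger arm $a$, a depth $d\ge1$ and a handicap $\kappa\in[0,1]$. Write $\delta=\mu_a-\mu_c-\kappa$. The duel is built as follows.

- A *trial* pulls $a$ or $c$ with equal probability and observes a reward $y$. It sets $x=y/2$ if $a$ was pulled, and $x=1-(y+\kappa)/2$ otherwise. If $d$ is even, it replaces $x$ by $1-x$. It then passes with probability $2vx$.
- A *level-1 test* consists of $k$ trials, and passes if all of them pass.
- For $\ell\ge2$, a *level-$\ell$ test* consists of $b$ level-$(\ell-1)$ tests, and passes if all of them fail.
- The duel consists of $2^{k+1}$ level-$d$ tests. The challenger wins if at least one passes. Otherwise the champion wins.

A trial passes with overall probability $v(1+\theta)$, where $\theta=(-1)^{d-1}\delta/2$. A duel occupies a slot of $2b^d\le4^{kd}$ rounds.

To run a duel we use an *active* state, a *target* state, and *waiting* states $f_1,\dots,f_d$. The state $f_\ell$ records that the current level-$\ell$ test has already failed. Trials are performed only in the active state, and a failed trial leads to $f_1$. In any other state the policy pulls an arbitrary arm and ignores the reward.

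When the clock reaches the end of a level-$\ell$ test, the following transitions are made simultaneously:

- $f_\ell$ goes to the active state;
- the active state goes to $f_{\ell+1}$ if $\ell<d$, and to the target state if $\ell=d$.

If several levels end in the same round, they are processed in increasing order.

A policy that enters the slot in the active state leaves it in the target state if the challenger wins, and in the active state otherwise. The target state, and every state that the duel does not use, is absorbing throughout the slot.

### B. The schedule

The states are $1,\dots,K$ and $f_1,\dots,f_j$. In epoch $k$ we write $\eta_d=(2/k)^d$.

---

**Algorithm 1: The Nested-Duel Algorithm**

Epoch $k=2,3,\dots$ consists of $64^j$ *cycles*. A cycle has $K$ *blocks*, one for each cyclic relabeling of the arms. Each block lasts $K^264^{kj}$ rounds, starts in state $1$, and proceeds as follows.

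*Exploration*

1. For $a=2,\dots,K$, and then for $c=1,\dots,\min\{a-1,K-2\}$, schedule a depth-$(j+1)$ duel with champion $c$ and challenger $a$.
   - The active state is $c$, and the target state is $\min\{a,K-1\}$.
   - State $K$ serves as $f_{j+1}$.
   - The handicap is $\eta_j/K$ if $a\ge K-1$, and $0$ otherwise.
2. Schedule a depth-$j$ duel with champion $K-1$, challenger $K$ and handicap $0$. Its active state is $K-1$ and its target state is $K$.

*Exploitation*

3. For the rest of the block, pull the arm whose label is the current state.

---

Exploration uses $\binom K2$ duels. It takes at most $K^216^{kj}$ rounds, so it fits in the block.

**Remark 1 (*Sharing a state*).** During step 1, state $K-1$ stands for the pair of arms $\{K-1,K\}$. This frees one state, which gives these duels an extra level. The less accurate duel of step 2 is needed only when the pair wins, and the handicap discourages the pair from winning a near tie. Rotating the pair then produces the factor $1/K$ in the regret. ∎

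## IV. Analysis of the Nested-Duel Algorithm

We bound the error of one duel and then sum the regret over the schedule.

### A. Accuracy of a duel

A duel *errs* if $\delta>0$ and the champion wins, or if $\delta<0$ and the challenger wins.

**Lemma 1 (*Error of a duel*).** A depth-$d$ duel errs with probability at most $2e^{-|\delta|/\eta_d}$. In particular, $|\delta|\,\mathbb P(\text{error})\le\eta_d$.

*Proof.* Assume $\delta\ne0$. Let $u_\ell$ be the probability that a level-$\ell$ test passes. Then
$$u_1=u^*(1+\theta)^k,\qquad u_{\ell+1}=(1-u_\ell)^b,$$
and we use this recursion to define $u_{d+1}$ as well. The map $u\mapsto(1-u)^b$ is decreasing and fixes $u^*$, so the sign of $u_\ell-u^*$ alternates. In particular, $u_d-u^*$ has the sign of $\delta$. We claim that
$$u_\ell<u^*\quad\Longrightarrow\quad\ln(u^*/u_\ell)\ge kg^{\ell-1}|\theta|.\tag{2}$$

If $\theta<0$, the first such index is $\ell=1$, and $\ln(u^*/u_1)=-k\ln(1-|\theta|)\ge k|\theta|$. If $\theta>0$, it is $\ell=2$, and
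$$\ln\frac{u^*}{u_2}=b\ln\frac{1-u^*}{1-u_1}\ge b(u_1-u^*)\ge gk\theta.$$

To pass from $\ell$ to $\ell+2$, let $h(u)=1-(1-u)^b$. Then $u_{\ell+2}=h(u_\ell)^b$ and $u^*=h(u^*)^b$. The function
$$\frac{uh'(u)}{h(u)}=\frac{b}{\sum_{i=0}^{b-1}(1-u)^{-i}}$$
is decreasing, and its value at $u^*$ is $b(u^*)^2/(1-u^*)^2\ge g^2/b$. Integrating it with respect to $\ln u$ over $[u_\ell,u^*]$ gives
$$\ln(u^*/u_{\ell+2})\ge g^2\ln(u^*/u_\ell).$$
If $u_\ell=0$, both sides are infinite. This proves (2).

If $\delta<0$, then by (1) and (2) the challenger wins with probability at most
$$2^{k+1}u_d\le2\exp(-kg^{d-1}|\delta|/2)\le2e^{-|\delta|/\eta_d}.$$
If $\delta>0$, then $u_{d+1}<u^*$, and the champion wins with probability
$$(1-u_d)^{2^{k+1}}=u_{d+1}^{2/k}\le\exp(-g^d|\delta|)\le e^{-|\delta|/\eta_d}.$$
The last assertion follows from $2ze^{-z}\le1$ for $z\ge0$. ∎

### B. The regret bound

**Theorem 1 (*Regret of the Nested-Duel algorithm*).** Let $K\ge2$ and $j\ge1$. For all reward distributions on $[0,1]$ and every $T\ge4K^6$, Algorithm 1 satisfies
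$$R(T)\le T\left(\frac{60j}{\ln T}\right)^j\left(\frac{12}K+\frac{225K^2j}{\ln T}\right).$$

*Proof.* Consider one block of epoch $k$, and put $\kappa=\eta_j/K$. By Lemma 1, the mean of the winner of a depth-$d$ duel falls short of $\max\{\mu_a,\mu_c\}$ by at most the handicap plus $\eta_d$ in expectation.

During step 1, give state $c\le K-2$ the value $\mu_c$, and give state $K-1$ the value $\max\{\mu_{K-1},\mu_K\}$. Each challenger meets the current champion exactly once. The only exception is challenger $K$ when the state is already $K-1$, and then the value is already at least $\mu_K$. Adding the shortfalls shows that the expected value after step 1 is at least $\mu^*-K\eta_{j+1}-2\kappa$.

Let $F$ be the event that step 1 ends in state $K-1$. The arm $\hat a$ used in step 3 then satisfies
$$\mathbb E[\mu^*-\mu_{\hat a}]\le K\eta_{j+1}+2\kappa+\eta_j\mathbb P(F).\tag{3}$$

Fix an optimal arm. Its label is at most $K-2$ in all but two blocks of a cycle. In such a block, let $c$ be the champion just before challenger $K-1$ appears. The same argument gives $\mathbb E[\mu^*-\mu_c]\le(K-3)\eta_{j+1}$.

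If $\mu^*-\mu_c\le\kappa/2$, both handicapped duels have $\delta\le-\kappa/2$. By Lemma 1, each is then won by the challenger with probability at most $2\eta_{j+1}/\kappa$. Together with Markov's inequality, this gives
$$\mathbb P(F)\le\frac{2(K-3)\eta_{j+1}}\kappa+\frac{4\eta_{j+1}}\kappa\le\frac{4K^2}k.$$
The average of $\mathbb P(F)$ over the blocks of a cycle is therefore at most $2/K+4K^2/k$.

Exploration occupies at most a fraction $4^{-kj}\le\eta_j/k$ of each block. By (3), the expected regret per round over a whole cycle is at most
$$\eta_j\left(\frac4K+\frac{4K^2+2K+1}{k}\right)\le\rho_k:=\left(\frac2k\right)^j\left(\frac4K+\frac{6K^2}k\right).$$

A cycle of epoch $k$ has length $N_k=K^364^{kj}$, and the epoch has length $N_{k+1}$. Suppose round $T$ lies in epoch $k\ge3$. At least $N_k$ rounds precede this epoch. Hence the cycles of epoch $k$ that have begun by round $T$ have total length at most $T$, and they contribute at most $T\rho_k$.

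For $i\ge3$ we have $\rho_{i-1}\le(3/2)^{j+1}\rho_i\le(9/4)^j\rho_i$. Thus the bounds $N_{i+1}\rho_i$ for the completed epochs at least double from one epoch to the next, and their sum is at most $2N_k\rho_{k-1}\le2T(9/4)^j\rho_k$. It follows that
$$R(T)\le T\left(\frac9{2k}\right)^j\left(\frac{12}K+\frac{18K^2}k\right).\tag{4}$$
This also holds for $k=2$, because the right side then exceeds $T$.

Finally, $T\le2N_{k+1}$, $2K^3\le\sqrt T$ and $k+1\le3k/2$ give $\sqrt T\le2^{9kj}$. So $1/k\le12.5j/\ln T$, and substituting in (4) proves the theorem. ∎

## V. Analysis of Arbitrary Finite-Memory Policies

The lower bound removes one state at a time. We reveal random choices that carry no information about the hypothesis but make some state unreachable at certain steps. This general plan is due to [10], [11]. Our argument treats $K$ hypotheses jointly, which lets us stop at $K-1$ states. It also tracks a $p$-th moment summed over time, so that each removal costs a factor $O(p)$ whatever the length or width.

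### A. Experiments and their transition matrices

An *experiment* of width $w$ and length $n\ge0$ consists of $K$ Markov chains on $[w]$ with a common initial state. Chain $i$ has transition matrices $P_1^i,\dots,P_n^i$ and final distribution $\pi^i$. Define
$$W=\sum_{s\in[w]}\Big(\sum_{i=1}^K\pi^i(s)-\max_i\pi^i(s)\Big).$$
This is the minimum of $\sum_i\mathbb P^i(\text{guess}\ne i)$ over all guesses, possibly randomized, that are based on the final state. It is nonnegative and concave in $(\pi^1,\dots,\pi^K)$.

Fix a real $p\ge1$. For a $K$-tuple $P=(P^1,\dots,P^K)$ of stochastic matrices, let $\underline P$ be their entrywise minimum. Put
$$r^i(s,s')=1-\frac{\underline P(s,s')}{P^i(s,s')},$$
with $r^i(s,s')=0$ when $P^i(s,s')=0$. Define
$$\tau(P)=\max_s\Big(1-\sum_{s'}\underline P(s,s')\Big),\qquad\varepsilon(P)=\max_{i,s}\Big(\sum_{s'}P^i(s,s')\,r^i(s,s')^p\Big)^{1/p}.$$
For every $i$ and $s$,
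$$\sum_{s'}P^i(s,s')\,r^i(s,s')=1-\sum_{s'}\underline P(s,s').\tag{5}$$
In particular, $\tau(P)\le\varepsilon(P)$.

The first lemma is an inequality of Rosenthal type [18].

**Lemma 2 (*Composition*).** If $Q^i=P_1^i\cdots P_n^i$ for each $i$, then
$$\tau(Q)\le\sum_t\tau(P_t),\qquad\varepsilon(Q)\le e\sum_t\tau(P_t)+p\Big(\sum_t\varepsilon(P_t)^p\Big)^{1/p}.$$

*Proof.* Write $\tau_t=\tau(P_t)$ and $\varepsilon_t=\varepsilon(P_t)$. Fix $i$ and $s$, and run chain $i$ from $X_0=s$. Let $Y_t=r_t^i(X_{t-1},X_t)\in[0,1]$ and $Z_t=Y_1+\dots+Y_t$. Given the past, $Y_t$ has mean at most $\tau_t$ and $p$-th moment at most $\varepsilon_t^p$.

Since $\underline Q\ge\underline P_1\cdots\underline P_n$ entrywise,
$$\underline Q(s,s')\ge\mathbb E\Big[\mathbf 1_{\{X_n=s'\}}\prod_t(1-Y_t)\Big]\ge Q^i(s,s')-\mathbb E\big[\mathbf 1_{\{X_n=s'\}}Z_n\big].$$
Summing over $s'$ proves the first bound. Dividing by $Q^i(s,s')$, when it is positive, gives
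$$1-\underline Q(s,s')/Q^i(s,s')\le\mathbb E[Z_n\mid X_n=s'].$$
By Jensen's inequality, it now suffices to bound $z_n$, where $z_t=\|Z_t\|_p$.

The case $p=1$ is immediate, so let $p>1$. For $x,y\ge0$ we have $x+y\le\max\{\frac p{p-1}x,\,py\}$, and therefore
$$(x+y)^p\le x^p+py(x+y)^{p-1}\le x^p+ep\,yx^{p-1}+(py)^p.$$
Take $x=Z_{t-1}$ and $y=Y_t$, and use $\mathbb EZ_{t-1}^{p-1}\le z_{t-1}^{p-1}$. This gives
$$z_t^p\le z_{t-1}^p+ep\tau_tz_{t-1}^{p-1}+(p\varepsilon_t)^p\le(z_{t-1}+e\tau_t)^p+(p\varepsilon_t)^p.$$
Minkowski's inequality gives $((A+B)^p+C^p)^{1/p}\le A+(B^p+C^p)^{1/p}$ for $A,B,C\ge0$. Induction on $t$ now yields $z_n\le e\sum_t\tau_t+p(\sum_t\varepsilon_t^p)^{1/p}$. ∎

**Lemma 3 (*Splitting off a narrower step*).** Let $P$ be a $K$-tuple of $w\times w$ stochastic matrices with $w\ge2$ and $\varepsilon(P)\le\frac12$. There exist $\lambda\in[0,\frac12]$, a stochastic matrix $C$ with a zero column, and a $K$-tuple $H$ of stochastic matrices such that
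$$P^i=\lambda C+(1-\lambda)H^i\ \text{ for all }i,\qquad\tau(H)\le2\tau(P),\qquad\varepsilon(H)\le2\varepsilon(P),$$
and
$$\tau(P)\le\varepsilon(P)\,\big(\tau(P)+8\lambda\big)^{1-1/p}.\tag{6}$$

*Proof.* Let $\sigma(s,z)=\sum_{s'\ne z}\underline P(s,s')$. Let $q=\max_z\min_s\sigma(s,z)$, attained at column $z_0$, and put $\lambda=q/2$. If $q>0$, define
$$C(s,s')=\mathbf 1_{\{s'\ne z_0\}}\,\underline P(s,s')/\sigma(s,z_0).$$
If $q=0$, take any stochastic matrix with a zero column. In both cases $\lambda C\le\underline P/2$.

The matrices $H^i=(P^i-\lambda C)/(1-\lambda)$ are therefore stochastic. They satisfy
$$H^i-\underline H=\frac{P^i-\underline P}{1-\lambda},\qquad H^i\ge\frac{P^i}{2(1-\lambda)}.$$
The first identity gives $\tau(H)\le2\tau(P)$. The two relations together give, on every entry where $P^i>0$,
$$\frac{(H^i-\underline H)^p}{(H^i)^{p-1}}\le\frac{2^{p-1}}{1-\lambda}\,\frac{(P^i-\underline P)^p}{(P^i)^{p-1}}.$$
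Hence $\varepsilon(H)\le2\varepsilon(P)$.

We next show that every row $s$ has a column $z$ with $\sigma(s,z)\le4q$. This is trivial if $q\ge\frac14$, so suppose $q<\frac14$. Each column $z$ has a row $s(z)$ with $\sigma(s(z),z)\le q$. If two columns had the same row, that row of $\underline P$ would sum to at most $2q<\frac12$, contradicting $\tau(P)\le\frac12$. So $z\mapsto s(z)$ is a bijection, and the claim follows.

Take a row $s$ attaining $\tau(P)$, a column $z$ with $\sigma(s,z)\le8\lambda$, and an index $i$ with $P^i(s,z)=\underline P(s,z)$. Then $r^i(s,z)=0$, and
$$\sum_{s'\ne z}P^i(s,s')=1-\underline P(s,z)=\tau(P)+\sigma(s,z)\le\tau(P)+8\lambda.$$
Applying Hölder's inequality to (5), with the sum restricted to $s'\ne z$, proves (6). ∎

### B. Testing with few states

**Theorem 2 (*Testing $K$ hypotheses with $K+j$ states*).** Let $j\ge0$ and $p\ge1$. Every experiment of width $K+j$ satisfies
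$$W\ge1-37(231p)^jD,\qquad\text{where }D=\Big(\sum_{t=1}^n\varepsilon(P_t)^p\Big)^{1/p}.$$

*Proof.* Define $A_{-1}=0$ and $A_j=36+231pA_{j-1}$, so that $A_j\le37(231p)^j$ for $j\ge0$. We prove $W\ge1-A_jD$ by induction on $j\ge-1$, for all lengths at once.

At width $K-1$ we have $\sum_s\max_i\pi^i(s)\le K-1$, so $W\ge1$.

Now let $j\ge0$. We may assume $D\le\frac12$, since otherwise the claim is trivial. Write $\tau_t=\tau(P_t)$ and $\varepsilon_t=\varepsilon(P_t)$, and let $\lambda_t,C_t,H_t$ be given by Lemma 3.

*Step 1: a bound on intervals.* For an interval $I$ of steps, put
$$D_I=\Big(\sum_{t\in I}\varepsilon_t^p\Big)^{1/p},\qquad\tau_I=\sum_{t\in I}\tau_t,\qquad\Lambda_I=\sum_{t\in I}\lambda_t.$$
By (6) and Hölder's inequality,
$$\tau_I\le D_I(\tau_I+8\Lambda_I)^{1-1/p}\le D_I(1+\tau_I+8\Lambda_I).$$
Since $D_I\le\frac12$, this gives
$$\tau_I\le2D_I(1+8\Lambda_I).\tag{7}$$

*Step 2: random cuts.* Independently for each $t$, declare step $t$ a *cut* with probability $\lambda_t$. Use $C_t$ at cuts and $H_t^i$ at the other steps. Averaging over the cuts recovers the original experiment, and the law of the cuts does not depend on $i$. By concavity, $W\ge\mathbb E\widetilde W$, where $\widetilde W$ is the value of the experiment conditional on the cuts.

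Let $L_t^-$ and $L_t^+$ be the sums of $\lambda$ over the maximal runs of uncut steps immediately before and immediately after $t$. The event $L_t^\pm>x$ requires a fixed set of steps of total weight greater than $x$ to be uncut. Therefore
$$\mathbb P(L_t^\pm>x)\le e^{-x},\qquad\|L_t^\pm\|_p\le\Gamma(p+1)^{1/p}\le p.\tag{8}$$

*Step 3: a narrower experiment.* Condition on the cuts, and observe the chains only just after each cut. One step of the resulting experiment is the product of the matrices $H_t^i$ over a possibly empty run $I$ of uncut steps, followed by the next cut matrix.

Each such product has a zero column common to all $i$. Delete that column, and delete the corresponding row of the next product. In the first product, delete a row other than that of the initial state. After relabeling, we have an experiment of width $K+j-1$, which has length zero if there are no cuts. Denote its two parameters by $W'$ and $D'$.

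A cut matrix has $\tau=\varepsilon=0$, and the deletions do not increase $\varepsilon$. By Lemmas 2 and 3 and by (7), the step associated with the run $I$ has $\varepsilon$ at most
$$2e\tau_I+2pD_I\le D_I\,(4e+2p+32e\Lambda_I).$$
For each $t\in I$ we have $\Lambda_I\le\frac12+L_t^-+L_t^+$. Summing over runs gives
$$(D')^p\le\sum_t\varepsilon_t^p\,\big(20e+2p+32e(L_t^-+L_t^+)\big)^p.$$
By (8), each expression in parentheses has $L^p$ norm at most $20e+2p+64ep\le231p$. Hence
$$\mathbb ED'\le\|D'\|_p\le231pD.\tag{9}$$

*Step 4: the final run.* Let $I$ be the possibly empty run of uncut steps at the end of the experiment, and let $Q^i$ be the product of the $H_t^i$ over $I$. The tail bound in (8) also applies to $\Lambda_I$, so $\mathbb E\Lambda_I\le1$. By Lemmas 2 and 3 and by (7),
$$\mathbb E\tau(Q)\le\mathbb E[4D(1+8\Lambda_I)]\le36D.\tag{10}$$

Let $\nu^i$ be the distribution of chain $i$ at the start of this run, conditional on the cuts. For any guess $\gamma$ that is a function of the final state, the sum of the error probabilities is at least
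$$\sum_{s,s'}\underline Q(s,s')\sum_{i\ne\gamma(s')}\nu^i(s)\ge(1-\tau(Q))\,W'.$$
The induction hypothesis now gives
$$\widetilde W\ge(1-\tau(Q))(1-A_{j-1}D')\ge1-\tau(Q)-A_{j-1}D'.$$
Taking expectations and using (9) and (10), we obtain $W\ge1-A_jD$. ∎

### C. The regret lower bound

**Theorem 3 (*Regret of an arbitrary policy*).** For $K\ge2$ and $1\le j\le\ln T$,
$$R^*(T,K,K+j)\ge\frac{T}{296K}\left(\frac j{630\ln T}\right)^j.$$
For $m\le K$, we have $R^*(T,K,m)\ge T/(296K)$.

*Proof.* Fix a policy and $\Delta\in(0,\frac12)$. In instance $i$, all rewards are Bernoulli, arm $i$ has mean $\frac12+\Delta$, and the other arms have mean $\frac12$. The memory state is then a Markov chain with
$$P_t^i(s,s')=\sum_{a,y}\phi_t(a\mid s)\,\mathbb P^i(y\mid a)\,\psi_t(s'\mid s,a,y).$$
For all $i,i',a,y$ we have $\mathbb P^{i'}(y\mid a)\ge(1-2\Delta)\mathbb P^i(y\mid a)$. Thus $\underline P_t\ge(1-2\Delta)P_t^i$, and $\varepsilon(P_t)\le2\Delta$.

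For each $t\le T$, the arm $a_t$ is a randomized guess based on $S_t$. Theorem 2 therefore gives
$$\sum_{i=1}^K\mathbb P^i(a_t\ne i)\ge1-74\Delta(231p)^jT^{1/p}.\tag{11}$$
Choose $p=(\ln T)/j$, so that $T^{1/p}=e^j$, and choose
$$\Delta=\frac1{148}\left(\frac j{630\ln T}\right)^j.$$
Since $231e<630$, the right side of (11) is at least $\frac12$. The regrets in the $K$ instances therefore sum to at least $\Delta T/2$, and one of them is at least $\Delta T/(2K)$.

For $m=K$, take $j=0$ and $\Delta=1/148$ in (11), and let $p\to\infty$. The case $m<K$ follows by monotonicity. ∎

**Remark 2 (*Free randomness*).** The proof bounds the average regret over $K$ fixed instances. By conditioning, Theorem 3 remains true if the policy can read an unlimited random string, independent of the rewards, at no cost in memory. ∎

## VI. The Memory–Regret Tradeoff

### A. Bandits

**Corollary 1 (*Minimax regret*).** If $K\ge2$, $j\ge1$ and $\ln T\ge K^3j$, then
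$$\frac1{296}\,\frac TK\left(\frac j{630\ln T}\right)^j\le R^*(T,K,K+j)\le237\,\frac TK\left(\frac{60j}{\ln T}\right)^j.$$
Moreover, the following statements hold for fixed $K$ as $T\to\infty$.

1. For fixed $m\ge K$, we have $R^*(T,K,m)=\Theta\big(T/(\ln T)^{m-K}\big)$.
2. If $1\le j=o(\ln T)$, then $\ln\big(T/R^*(T,K,K+j)\big)=(1+o(1))\,j\ln\frac{\ln T}j$.
3. We have $R^*(T,K,m(T))\le T^{1-\Omega(1)}$ if and only if $m(T)=\Omega(\ln T)$.

*Proof.* The condition $\ln T\ge K^3j$ implies $T\ge4K^6$ and $j\le\ln T$. The displayed bounds and the first two statements then follow from Theorems 1 and 3.

If $m=o(\ln T)$ along a subsequence, Theorem 3 gives regret $T^{1-o(1)}$ along it. If $m=\Omega(\ln T)$, run Algorithm 1 with $j=\lfloor c\ln T\rfloor$ for a sufficiently small constant $c\le1/120$. Theorem 1 then gives regret $O(T2^{-j})=O(T^{1-c\ln2})$. ∎

### B. The coin problem

Consider a time-varying machine with $w$ states that reads $n$ independent tosses and then accepts or rejects. Its *advantage* is the difference between its acceptance probabilities under the biases $\frac12+\beta$ and $\frac12-\beta$, where $0<\beta\le\frac12$.

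**Corollary 2 (*The coin problem at growing width*).** Let $d=w-2$ satisfy $1\le d\le\ln n$.

1. Every machine has advantage at most $148\beta\,(630\ln n/d)^d$.
2. If $\beta\ge(6d/\ln n)^d$, some deterministic machine has advantage at least $0.9$.

In particular, for every fixed $c>0$, constant advantage at $\beta=n^{-c}$ requires $w=\Omega(\ln n)$.

*Proof.* With $K=2$, the advantage is at most $1-W$, and each step has $\varepsilon\le4\beta$. Theorem 2 with $p=(\ln n)/d$ gives the first bound. For $\beta=n^{-c}$ and $w=o(\ln n)$, this bound is $n^{-c+o(1)}$, which proves the last assertion.

For the second bound, run a depth-$d$ duel in which the toss supplies the value $x$, before the replacement made for even $d$. The proof of Lemma 1 applies with $\delta=\pm4\beta$, and the duel uses $d+2$ states.

The hypothesis forces $\ln n>6d$. Hence $k=\lfloor\ln n/(d\ln4)\rfloor$ satisfies $k\ge\ln n/(3d)\ge2$ and $4^{kd}\le n$. Then $\eta_d\le\beta$, so each error probability is at most $2e^{-4}$. The advantage is at least $1-4e^{-4}>0.9$, and some fixed choice of the internal randomness achieves it. ∎

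Together with the construction in [13], this shows that the optimal width is $\Theta(\ln n)$ for every bias $n^{-c}$ with $0<c<1/3$. The expression $(\ln n/d)^d$ has the same form as Rossman's bound on the average sensitivity of bounded-depth formulas [19], although the machines considered here need not have a formula structure.

## VII. Conclusions and Future Directions

With a clock, $K$ memory states force linear worst-case regret, and each of a fixed number of further states divides the regret by a factor of order $\ln T$. The gain per state declines as the memory grows, and a polynomial saving first becomes possible with $\Theta(\ln T)$ states.

Three questions remain. Our bounds leave the constant in the base of $(j/\ln T)^j$ undetermined, so they do not give the exact exponent of $T$ when $j$ is proportional to $\ln T$. They match in $K$ under the condition $\ln T\ge K^3j$, and the dependence on $K$ may be different at shorter horizons. Finally, our bandit policy is randomized, and we do not know whether a deterministic policy with the same number of states attains the same rate on all Bernoulli instances.
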